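\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\Xinit}{X_{\mathrm{init}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Implicit Regularization from a Conserved Monomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gunasekar, Woodworth, Bhojanapalli,
Neyshabur and Srebro that, for commuting measurements, factorized gradient flow
with vanishing initialization selects a minimum nuclear norm solution. The proof
takes a limit in one conserved monomial, uses neither duality nor entropy, and
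applies to every full rank initialization.
\end{abstract}

\section{Introduction}

When many models fit the data exactly, the training algorithm decides which one
is returned. \citet{gunasekar2017} studied this choice for gradient flow on a
factorization $X=UU^\top$. Their main theorem says that if the measurement
matrices commute, then a solution reached in the limit of small initialization
$X_0=\alpha I$ has the smallest possible nuclear norm, although no norm appears
in the objective. How much is needed to see why?

The proofs we know of follow one of two routes. The original proof solves the
flow by matrix exponentials and extracts a dual certificate as $\alpha\to0$, and
\citet{arora2019} extend this method to deeper factorizations. The second route
views the flow as mirror descent. It shows that for each $\alpha$ the end point
minimizes an entropy, and then that the rescaled entropy approaches the nuclear
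norm. See \citet{wu2021} for matrices, \citet{woodworth2020} and
\citet{chou2023} for vectors, and \citet{li2022} for general commuting
parametrizations.

In this paper we compare the limit directly with a competing solution. The
difference of the two supplies the exponents of a monomial that is constant along
the flow. If the competitor had smaller trace, this monomial would force it to
have a negative diagonal entry. The only outside result we use is that commuting
symmetric matrices have a common orthonormal eigenbasis.

Monomial equations of this kind are classical. They describe the closure of a
discrete exponential family and the supports of its limit points
\citep{geiger2006,rauh2011}. They also underlie the algebraic approach to
integer programming \citep{conti1991} and to entropic regularization of linear
programs \citep{sturmfels2022}. From this literature we borrow the device of
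clearing denominators before passing to the boundary, but no theorem. Our
contribution is to notice that one such equation, with exponents chosen from the
final limit, is the entire proof.

\section{Gradient Flow for Factorized Matrix Regression}\label{sec:flow}

Let $A_1,\dots,A_m\in\bR^{n\times n}$ be symmetric and let $y\in\bR^m$. The
measurement operator is $\cA(X)_i=\ip{A_i}{X}$, with adjoint
$\cA^*(r)=\sum_i r_iA_i$. Up to a constant rescaling of time, gradient flow on
$\norm{\cA(UU^\top)-y}_2^2$ over $U\in\bR^{n\times n}$ is
$\dot U_t=-\cA^*(r_t)U_t$, where $r_t=\cA(U_tU_t^\top)-y$. The positive
semidefinite (p.s.d.) matrix $X_t=U_tU_t^\top$ therefore satisfies
\begin{equation}\label{eq:flow}
\dot X_t=-\cA^*(r_t)X_t-X_t\cA^*(r_t).
\end{equation}
We write $X_\infty(X_0)=\lim_{t\to\infty}X_t$ for the end point of the flow
started at $X_0$. Our goal is to relate $X_\infty(\alpha\Xinit)$, as $\alpha>0$
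tends to zero, to the problem
\begin{equation}\label{eq:minNN}
\min_{X\succeq0}\ \norm{X}_*\quad\text{s.t.}\quad\cA(X)=y.
\end{equation}
Recall that the nuclear norm of a p.s.d.\ matrix is its trace.

\section{Theoretical Analysis}\label{sec:theory}

We begin with an example that shows the whole mechanism. The general proof does
not depend on it.

\paragraph{Warm up: two measurements.}
Take $A_1=\diag(1,0,1)$, $A_2=\diag(0,1,1)$, $y=(1,1)$ and $X_0=\alpha I$. A
feasible matrix has diagonal $(c,c,1-c)$ with $0\le c\le1$, so its trace $1+c$ is
smallest at $c=0$. By \eqref{eq:flow}, the diagonal entries $x_1,x_2,x_3$ of
$X_t$ have logarithmic derivatives $-2r_{t,1}$, $-2r_{t,2}$ and
$-2(r_{t,1}+r_{t,2})$. Hence $x_1x_2/x_3$ is constant, that is,
\[
x_1x_2=\alpha\,x_3\qquad\text{for all }t.
\]
At a feasible limit as $t\to\infty$ and $\alpha\to0$, this equation becomes
$c^2=0$.

\paragraph{The full argument: commuting $\{A_i\}_{i\in[m]}$.}
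The case $\Xinit=I$ of the following statement is Theorem~1 of
\citet{gunasekar2017}.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_m$ commute and let $\Xinit\succ0$. If
$\hX=\lim_{\alpha\to0}X_\infty(\alpha\Xinit)$ exists and $\cA(\hX)=y$, then $\hX$
is a minimizer of \eqref{eq:minNN}.
\end{theorem}

\begin{proof}
An orthogonal change of basis preserves \eqref{eq:flow} and \eqref{eq:minNN}, so
we may assume that all the $A_i$ are diagonal. As a limit of p.s.d.\ matrices,
$\hX$ is p.s.d. Given any $Z\succeq0$ with $\cA(Z)=y$, put
\[
d_k=\hX_{kk}-Z_{kk},\qquad
\Delta=\sum_k d_k=\norm{\hX}_*-\norm{Z}_* .
\]
These numbers depend on neither $t$ nor $\alpha$. We must show that $\Delta\le0$.

Start the flow at $\alpha\Xinit$ and let $x_k(t)=(X_t)_{kk}$. Since $\cA^*(r_t)$
is diagonal, \eqref{eq:flow} gives $\dot x_k=-2\cA^*(r_t)_{kk}\,x_k$. So $x_k(t)$
is positive, being $x_k(0)>0$ times an exponential, and
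\begin{equation}\label{eq:conserved}
\frac{d}{dt}\sum_k d_k\log x_k(t)
=-2\ip{\cA^*(r_t)}{\hX-Z}
=-2\ip{r_t}{\cA(\hX)-\cA(Z)}=0 .
\end{equation}
Thus $\prod_k x_k(t)^{d_k}$ keeps its initial value $C\alpha^\Delta$, where
$C=\prod_k(\Xinit)_{kk}^{d_k}$. Clearing denominators,
\begin{equation}\label{eq:binomial}
\prod_{k:\,d_k>0}x_k(t)^{d_k}
=C\alpha^{\Delta}\prod_{k:\,d_k<0}x_k(t)^{|d_k|},
\end{equation}
where an empty product is $1$. Let $t\to\infty$ and then $\alpha\to0$, so that
each $x_k(t)$ tends to $\hX_{kk}$. The left side has a positive limit, because
$d_k>0$ implies $\hX_{kk}>Z_{kk}\ge0$. If $\Delta$ were positive, the right side
would tend to $0$. Hence $\Delta\le0$.
\end{proof}

Only the diagonal of $X_t$ enters the argument. We never need $X_t$ itself to be
diagonal, which is why a general $\Xinit$ costs only the constant $C$. As in the
original proof, the formula for $r_t$ plays no role, and any continuous control
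could take its place. The vector statement of
\citet[Corollary~2]{gunasekar2017} follows at once.

\begin{corollary}
For $A\in\bR^{m\times n}$, run gradient flow on $\norm{Ax(u)-y}_2^2$, where
$x(u)_k=u_k^2$, from a point with $x(u_0)=\alpha\vec 1$. If
$\widehat x=\lim_{\alpha\to0}\lim_{t\to\infty}x(u_t)$ exists and
$A\widehat x=y$, then
$\widehat x\in\argmin\{\norm{x}_1: x\in\bR^n_+,\ Ax=y\}$.
\end{corollary}

\begin{proof}
Let $A_i$ be the diagonal matrix formed from the $i$th row of $A$. Then
$U_t=\diag(u_t)$ follows the gradient flow of Section~\ref{sec:flow}, and
Theorem~\ref{thm:main} compares $\diag(\widehat x)$ with $\diag(x)$ for every
feasible $x$.
\end{proof}

\paragraph{What is no longer needed: a dual certificate.}
The original proof defines $s_t=-\int_0^t r_\tau\,d\tau$ and uses
$s_\infty/\log(1/\alpha)$ as a multiplier. It then checks dual feasibility and
complementary slackness as $\alpha\to0$. This calls for some care, because the
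hypothesis gives convergence of the matrices but not of the multipliers. For
example, with $A_1=\diag(1,0)$, $A_2=\diag(0,1)$ and $y=(0,1)$, the first
residual is $\alpha/(1+2\alpha t)$, so $s_\infty$ does not exist. One can work
around this with approximate certificates at finite times. In
\eqref{eq:conserved} the residual cancels before any limit is taken, so the only
limits we use are the two in the hypothesis.

\paragraph{What is no longer needed: an entropy.}
The mirror descent route first needs $\cA(X_\infty(\alpha I))=y$ for each fixed
$\alpha$. The theorem does not assume this, and it is obtained from a Lyapunov
argument \citep{wu2021,chou2023}. Nonnegativity of a Bregman divergence then
identifies $X_\infty(\alpha I)$ as the feasible matrix whose eigenvalues minimize
$\sum_k\bigl(\lambda_k\log(\lambda_k/\alpha)-\lambda_k\bigr)$. Finally, one
divides by $\log(1/\alpha)$ and passes to the limit in this family of problems.

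The identity \eqref{eq:conserved} is implicit in both earlier routes. It reflects
the invariant manifold of \citet{gunasekar2017}, and it is equivalent to the
observation of \citet{wu2021} and \citet{chou2023} that the Bregman divergences
to any two solutions change at the same rate. The saving comes from applying it
to $\hX-Z$ rather than to $X_\infty(\alpha I)-Z$. The former lies in the kernel
of $\cA$ by hypothesis and is the same for every $\alpha$. The three steps above
are then replaced by the continuity of the two sides of \eqref{eq:binomial}.

\section{Discussion}

The proof gives a direct reason for the appearance of the nuclear norm. Scaling
the initialization by $\alpha$ scales a conserved monomial by $\alpha$ to the
power of its degree, and that degree is a difference of traces. Commutativity is
used once, to find a basis in which each diagonal entry evolves multiplicatively.
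Some assumption on the measurements is necessary, since \citet{li2021} gave a
counterexample to the conjecture of \citet{gunasekar2017} for general $A_i$.

Like the original theorem, Theorem~\ref{thm:main} assumes that $\hX$ exists and
fits the data. The longer mirror descent analyses give more, including
convergence of the flow and a description of its end point at fixed $\alpha$. For
diagonal networks they also lead to sharp rates as $\alpha\to0$
\citep{wind2023,matt2025}. None of this finer information is required to see that
the limit has minimum nuclear norm.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora2019}
S.~Arora, N.~Cohen, W.~Hu, and Y.~Luo.
Implicit regularization in deep matrix factorization.
In \emph{Advances in Neural Information Processing Systems}, 2019.
arXiv:1905.13655.

\bibitem[Chou et~al.(2023)]{chou2023}
H.-H. Chou, J.~Maly, and H.~Rauhut.
More is less: Inducing sparsity via overparameterization.
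\emph{Information and Inference}, 2023. arXiv:2112.11027.

\bibitem[Conti and Traverso(1991)]{conti1991}
P.~Conti and C.~Traverso.
Buchberger algorithm and integer programming.
In \emph{Applied Algebra, Algebraic Algorithms and Error-Correcting Codes}, 1991.

\bibitem[Geiger et~al.(2006)]{geiger2006}
D.~Geiger, C.~Meek, and B.~Sturmfels.
On the toric algebra of graphical models.
\emph{Annals of Statistics}, 34(3), 2006.

\bibitem[Gunasekar et~al.(2017)]{gunasekar2017}
S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro.
Implicit regularization in matrix factorization.
In \emph{Advances in Neural Information Processing Systems}, 2017.
arXiv:1705.09280.

\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, Y.~Luo, and K.~Lyu.
Towards resolving the implicit bias of gradient descent for matrix
factorization: Greedy low-rank learning.
In \emph{International Conference on Learning Representations}, 2021.

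\bibitem[Li et~al.(2022)]{li2022}
Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora.
Implicit bias of gradient descent on reparametrized models: On equivalence to
mirror descent. arXiv:2207.04036, 2022.

\bibitem[Matt and St\"oger(2025)]{matt2025}
H.~Matt and D.~St\"oger.
Linear regression with overparameterized linear neural networks: Tight upper and
lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143, 2025.

\bibitem[Rauh et~al.(2011)]{rauh2011}
J.~Rauh, T.~Kahle, and N.~Ay.
Support sets in exponential families and oriented matroid theory.
\emph{International Journal of Approximate Reasoning}, 2011. arXiv:0906.5462.

\bibitem[Sturmfels et~al.(2022)]{sturmfels2022}
B.~Sturmfels, S.~Telen, F.-X. Vialard, and M.~von Renesse.
Toric geometry of entropic regularization. arXiv:2202.01571, 2022.

\bibitem[Wind et~al.(2023)]{wind2023}
J.~S. Wind, V.~Antun, and A.~C. Hansen.
Implicit regularization in AI meets generalized hardness of approximation in
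optimization -- Sharp results for diagonal linear networks.
arXiv:2307.07410, 2023.

\bibitem[Woodworth et~al.(2020)]{woodworth2020}
B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan,
D.~Soudry, and N.~Srebro.
Kernel and rich regimes in overparametrized models.
In \emph{Conference on Learning Theory}, 2020.

\bibitem[Wu and Rebeschini(2021)]{wu2021}
F.~Wu and P.~Rebeschini.
Implicit regularization in matrix sensing via mirror descent.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2105.13831.

\end{thebibliography}
\end{document}
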